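\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prox{{\rm Prox}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Optimal Global Guarantees for Accelerated Proximal Gradient Methods with Subadditive Quasar-Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine what a first-order method can guarantee globally for $f=g+h$, where $g$ is convex and $L$-smooth and $h$ is nonconvex, subadditive and nondecreasing along rays. This class contains the $\ell_p$, Schatten-$p$, folded concave, Potts and rank penalties. The answer is governed by the support function $\Gamma$ of the set of slopes that the proximity operator of $h$ thresholds to zero. From any starting point, a randomized method using only gradients of $g$ and proximity steps of $h$ reaches the level $\inf(g+(1+\delta)\Gamma)$ at the rate $O(1/K^2)$. If $h$ is $\kappa$-quasar-convex and $g$ has a large condition number $Q$, it reaches the level $\min(g+(1+\delta)Q^{1-\kappa}h)$ in $O(\sqrt Q\log(1/\varepsilon))$ steps. Both levels are sharp. On direct sums of copies of $h$, replacing $1+\delta$ by $1-\delta$ requires exponentially many queries: for every $h$ with $\Gamma$ finite and nonzero in the first case, and for every finite nonzero $\kappa$-homogeneous $h$ in the second. A deterministic method with one proximity step per gradient attains the same rates and loses only a factor depending on $\kappa$ in the penalty. The weighted iteration of Brito, Lara and Yuan reaches both levels up to the factor $1/\kappa$.

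\medskip

\noindent{\small \emph{Keywords}: Nonconvex optimization; Proximal gradient algorithms; Quasar-convexity; Acceleration; Oracle complexity}

\medskip

\noindent {\bf Mathematics Subject Classification:} 90C26; 90C30; 90C60.
\end{abstract}

\section{Introduction}

Many nonconvex regularizers have an inexpensive proximity operator, so proximal-gradient methods are easy to run on $f=g+h$ with $g$ smooth and convex. It is much less clear what these methods achieve. The general theory gives convergence to critical points \cite{ABS}, whose objective values may be poor. Accelerated variants keep this property, and their $O(1/K^2)$ estimates for objective values assume that $h$ is convex \cite{LL}. Exact global minimization is strongly NP-hard already for $\ell_p$-regularized least squares with $0<p<1$ \cite{CGWY}.

Quasar-convexity restores global rates, including accelerated ones, for a single function \cite{ABKLY,HSS}. It is not preserved under sums, and the composite acceleration result of \cite{HADR} requires a convex regularizer. Brito, Lara and Yuan \cite{BLY} proposed to place the quasar-convexity on the regularizer and to weight the gradient by its parameter $\kappa$:
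\begin{equation}\label{eq:BLY}
 x_{k}\in\Prox_{\beta h}\bigl(x_{k-1}-\kappa\beta\nabla g(x_{k-1})\bigr).
\end{equation}
They prove that the iterates approach a ball around the global minimizers of $f$, and that they converge linearly when $g$ and $h$ share a minimizer. Their proximal comparison \cite[Theorem~3.2]{BLY} contains a residual that does not vanish along the iteration. This leaves two questions. Which objective level can be reached from an arbitrary starting point? Can it be reached at an accelerated rate?

Global guarantees are known in more specific settings. Loh and Wainwright \cite{LW} treat penalties whose weak convexity is dominated by the restricted curvature of $g$, which excludes $\ell_p$. For cardinality and rank constraints, thresholding methods match the best sparse point if they may use more nonzero entries \cite{JTK}, and a factor linear in the condition number suffices \cite{AS,LB}. This order is necessary under a small-set expansion hypothesis \cite{LMW}. The rates in these works are not accelerated, and the momentum analysis of \cite{KK} restricts the condition number. Low-rank projections also give linear rates on the convex hull of the model \cite{AHHL}. Garber \cite{Ga} shows that deterministic methods cannot accelerate the number of calls to a projection oracle of bounded sparsity.

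We add one assumption to the quasar-convexity of $h$, namely subadditivity. It holds for the penalty studied in \cite{BLY} and for most sparsity-inducing penalties, whether or not they are separable. Define the convex function
\[
 \Gamma(x)=\sup\bigl\{\ip vx:\ 0\in\Prox_{h/L}(v/L)\bigr\}.
\]
Our first main result, Theorem~\ref{thm:main}, is a randomized method that uses $K+1$ gradients of $g$ and $O(K/\delta^2)$ proximity steps of $h$. Its output satisfies
\begin{equation}\label{eq:intro1}
 \E f(\widehat x)\leq g(x)+(1+5\delta)\Gamma(x)+\frac{36L\|x-x_0\|^2}{\delta^3(K+1)^2}
 \qquad\text{for every }x.
\end{equation}
Here $\kappa=0$ is allowed, and the method never evaluates $\Gamma$. If $\kappa>0$ and $g$ is strongly convex with a large condition number $Q$, the method gives
\begin{equation}\label{eq:intro2}
 \E f(\widehat x)\leq\min_x\bigl\{g(x)+(1+15\delta/\kappa)\,Q^{1-\kappa}h(x)\bigr\}+\varepsilon
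\end{equation}
after $O(\sqrt Q\log(1/\varepsilon))$ steps, for fixed $\delta$. Thus the quasar-convexity parameter fixes the exponent of the loss. Both rates are optimal in order, since they are optimal already for $h=0$ \cite{NY,WS}. To our knowledge, no accelerated global guarantee was previously available for the proximity operators of a general class of regularizers that are not weakly convex.

Our second main result, Theorem~\ref{thm:lower} with Corollary~\ref{cor:lower}, shows that these levels cannot be improved. For direct sums of any given regularizer, a guarantee relative to a penalty that vanishes at zero and lies below $\Gamma$ at even one point requires exponentially many queries. The same holds for every weight smaller than $Q^{1-\kappa}$ when $h$ is $\kappa$-homogeneous. Without subadditivity, no weight depending only on $\kappa$ and $Q$ is attainable.

We also analyze two deterministic methods. The iteration \eqref{eq:BLY} reaches the levels $\inf(g+\Gamma/\kappa)$ and $\min(g+Q^{1-\kappa}h/\kappa)$. Although it decreases $\kappa g+h$, these guarantees concern the unweighted objective $f$. Applying the same step to the increments of Nesterov's scheme gives an accelerated version with one proximity step per gradient.

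Several ingredients have precedents. For penalties on the support, $\Gamma$ is the convex relaxation of Obozinski and Bach \cite{OB}. Our comparison with a quadratic error plays the role of the relative concavity of Liu and Barber \cite{LB}. The outer iteration follows Nesterov \cite{Ne} and Auslender and Teboulle \cite{AT}, and the last step is analyzed by Maurey's sampling argument, as in \cite{SSZ}. The sharp constant comes from evaluating the proximity operator at a randomly rescaled point, which is analogous to non-oblivious methods in submodular maximization \cite{FW,ZDCHY}. The lower bound hides a random direction, in the spirit of \cite{NY,Vo}.

Section~\ref{sec:02} collects the definitions. Section~\ref{sec:03} treats the deterministic methods, and Section~\ref{sec:04} proves the two main results. Section~\ref{sec:05} specializes them to power-regularized least squares, and Section~\ref{sec:06} concludes.

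\section{Preliminaries and Basic Definitions}\label{sec:02}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $(t)_+=\max\{t,0\}$. Throughout, $h:\R^n\to[0,+\infty]$ is lower semicontinuous (lsc) and $h(0)=0$.

\begin{definition}\label{def:quasar}
Let $\kappa\in[0,1]$. The function $h$ is \emph{$\kappa$-quasar-convex} with respect to the origin if
\begin{equation}\label{eq:quasar}
 h((1-t)x)\leq(1-\kappa t)h(x),\qquad\forall\,x\in{\rm dom}\,h,\ \forall\,t\in[0,1].
\end{equation}
It is \emph{subadditive} if $h(x+y)\leq h(x)+h(y)$ for all $x,y\in\R^n$.
\end{definition}

We include the value $\kappa=0$, for which \eqref{eq:quasar} says that $h$ is nondecreasing along rays. Condition \eqref{eq:quasar} is equivalent to
\begin{equation}\label{eq:power}
 h(tx)\leq t^\kappa h(x),\qquad\forall\,x\in\R^n,\ \forall\,t\in\,]0,1].
\end{equation}
One implication follows from $(1-t)^\kappa\leq1-\kappa t$. For the other, apply \eqref{eq:quasar} $j$ times with $1-t^{1/j}$ in place of $t$, and let $j\to+\infty$.

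For $\beta>0$, the Moreau envelope of $h$ is
\[
 e_\beta(y)=\min_{w}\Big\{h(w)+\frac1{2\beta}\|w-y\|^2\Big\},
\]
and $\Prox_{\beta h}(y)$ is the nonempty compact set of minimizers. The envelope is locally Lipschitz, satisfies $e_\beta(y)\leq\|y\|^2/(2\beta)$, and increases to $h$ as $\beta\downarrow0$. The map $\Prox_{\beta h}$ is monotone and locally bounded, and its graph is closed \cite{RW}. We fix a Borel selection $P_\beta$ of it. If $u\in\Prox_{\beta h}(y)$ and $v=(y-u)/\beta$, the optimality of $u$ reads
\begin{equation}\label{eq:opt}
 h(z)\geq h(u)+\ip v{z-u}-\frac1{2\beta}\|z-u\|^2,\qquad\forall\,z\in\R^n.
\end{equation}

\begin{definition}\label{def:gauge}
The \emph{dead zone} and the \emph{threshold gauge} of $h$ are
\[
 \mathcal D_\beta=\Big\{v:\ \ip vw\leq h(w)+\frac{\|w\|^2}{2\beta}\ \ \forall\,w\Big\},
 \qquad
 \Gamma_\beta(x)=\sup_{v\in\mathcal D_\beta}\ip vx .
\]
\end{definition}

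Thus $v\in\mathcal D_\beta$ if and only if $0\in\Prox_{\beta h}(\beta v)$. The function $\Gamma_\beta$ is nonnegative, lsc and sublinear, and it is nonincreasing in $\beta$.

\begin{lemma}\label{lem:scaling}
If $h$ is $\kappa$-quasar-convex and $0<s\leq1$, then $\Gamma_{s\beta}\leq s^{-\frac{1-\kappa}{2-\kappa}}\,\Gamma_\beta$.
\end{lemma}

\begin{proof}
Let $v\in\mathcal D_{s\beta}$ and $t=s^{1/(2-\kappa)}$. Testing the definition at $tw$ and using \eqref{eq:power} gives $t\ip vw\leq t^\kappa\big(h(w)+\|w\|^2/(2\beta)\big)$. Hence $t^{1-\kappa}v\in\mathcal D_\beta$.
\end{proof}

\begin{example}\label{ex:class}
Let $\phi:[0,+\infty[\,\to[0,+\infty[$ be lsc, concave and nondecreasing, with $\phi(0)=0$. This covers $t^p$, the logarithmic penalty, SCAD, MCP, capped $\ell_1$ and $\ell_0$. Put $\tau_\beta=\inf_{t>0}\{\phi(t)/t+t/(2\beta)\}$. The following functions are subadditive and $0$-quasar-convex. The first three are $p$-quasar-convex when $\phi(t)=\rho t^p$.
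\begin{enumerate}
\item[$(a)$] $h(x)=\sum_i\phi(|x_i|)$. Here $\Gamma_\beta=\tau_\beta\|\cdot\|_1$.
\item[$(b)$] The same sum over the singular values of a matrix, which is subadditive by Rotfel'd's inequality \cite{Ro}. By von Neumann's trace inequality, $\Gamma_\beta$ is $\tau_\beta$ times the nuclear norm.
\item[$(c)$] $h(x)=\sum_i\phi(\|D_ix\|)$ for arbitrary matrices $D_i$. This includes overlapping groups, nonconvex total variation and the Potts penalty.
\item[$(d)$] $h(x)=F(\operatorname{supp}x)$ for a nondecreasing subadditive set function $F$ with $F(\emptyset)=0$. Here $v\in\mathcal D_\beta$ means $\|v_S\|^2\leq2F(S)/\beta$ for every $S$, so $\Gamma_\beta$ is a multiple of the norm introduced in \cite{OB}.
\end{enumerate}
Both properties are preserved by sums and by adding the indicator function of a closed convex cone.
\end{example}

\section{The Accelerated Proximal-Gradient Algorithm}\label{sec:03}

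Our standing assumptions, denoted together by (H), are the following:
\begin{enumerate}
\item[(H1)] $g:\R^n\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0\leq\mu<L$.
\item[(H2)] $h:\R^n\to[0,+\infty]$ is lsc, subadditive and $\kappa$-quasar-convex, with $h(0)=0$ and $0\leq\kappa\leq1$.
\end{enumerate}
We write $f=g+h$, $\Gamma=\Gamma_{1/L}$ and, if $\mu>0$, $Q=L/\mu$. All results of this section hold for arbitrary selections of proximal points.

Subadditivity lets us compare a proximal point with any reference point.

\begin{theorem}[Proximal comparison]\label{thm:comparison}
Assume {\rm(H2)}. Let $u\in\Prox_{\beta h}(y)$ and $v=(y-u)/\beta$. Then $v\in\mathcal D_\beta$ and, for all $x\in\R^n$ and $t\in\,]0,1]$,
\begin{align}
 \kappa h(u)+\ip v{x-u}&\leq\Gamma_\beta(x),\label{eq:comp1}\\
 \kappa h(u)+\ip v{x-u}&\leq t^{\kappa-1}h(x)+\frac t{2\beta}\|x-u\|^2.\label{eq:comp2}
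\end{align}
\end{theorem}

\begin{proof}
Taking $z=u+w$ in \eqref{eq:opt} and using $h(u+w)\leq h(u)+h(w)$ shows that $v\in\mathcal D_\beta$. Next take $z=(1-t)u+tx$. By subadditivity, \eqref{eq:quasar} and \eqref{eq:power},
\begin{equation}\label{eq:segment}
 h((1-t)u+tx)\leq(1-\kappa t)h(u)+t^\kappa h(x).
\end{equation}
Inserting this in \eqref{eq:opt} and dividing by $t$ gives \eqref{eq:comp2}. For $x=0$ and $t\downarrow0$ we obtain $\kappa h(u)\leq\ip vu$, which is the radial inequality of \cite[Lemma~3.13]{BLY} without its quadratic term. Adding $\ip vx\leq\Gamma_\beta(x)$ gives \eqref{eq:comp1}.
\end{proof}

Both of our algorithms use the same outer iteration. Fix a horizon $K\geq1$, put $\theta_1=1$, and choose $\theta_2,\ldots,\theta_K\in\,]0,1[$. Define
\[
 \pi_K=1,\qquad\pi_{k-1}=(1-\theta_k)\pi_k,\qquad\omega_k=\theta_k\pi_k=\pi_k-\pi_{k-1}.
\]
Since $\pi_0=0$, every nonincreasing function $\varphi\geq0$ on $]0,1]$ satisfies
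\begin{equation}\label{eq:riemann}
 \sum_{k=1}^K\omega_k\varphi(\pi_k)\leq\int_0^1\varphi(s)\,ds.
\end{equation}
We use two schedules for $k\geq2$:
\begin{enumerate}
\item[(S1)] $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$. Then $1/\theta_k\geq1/\theta_{k-1}+1/2$, and for all $k\geq 1$ we have $\omega_k\theta_k=\pi_1=\theta_K^2\leq4/(K+1)^2$.
\item[(S2)] $\theta_k=\theta$ is constant. Then $\pi_1=(1-\theta)^{K-1}$ and $\omega_{k-1}\theta_{k-1}\geq(1-\theta)\omega_k\theta$.
\end{enumerate}
Given $x_{k-1}$, $z_{k-1}$ and $\chi_k\in[0,1]$ with $\chi_k\theta_k<1$, let $y_k$, $s_k$, $u_k$ be the unique solution of
\begin{equation}\label{eq:coupling}
 y_k=(1-\theta_k)x_{k-1}+\theta_ks_k,\quad s_k=(1-\chi_k)z_{k-1}+\chi_ky_k,\quad u_k=\omega_ks_k.
\end{equation}
The algorithms then compute an increment $w_k$ and set
\begin{equation}\label{eq:update}
 x_k=(1-\theta_k)x_{k-1}+w_k/\pi_k.
\end{equation}
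Since $\pi_kx_k=\pi_{k-1}x_{k-1}+w_k$, the last iterate is
\begin{equation}\label{eq:sum}
 x_K=w_1+\cdots+w_K.
\end{equation}
By subadditivity, it is therefore enough to regularize the increments.

For a reference point $x\in\R^n$, put
\[
 d_k=\|z_k-x\|,\qquad\Delta_k=\pi_kg(x_k)-\pi_{k-1}g(x_{k-1})-\omega_kg(x),
\]
so that $\sum_{k=1}^K\Delta_k=g(x_K)-g(x)$. By \eqref{eq:coupling},
\begin{equation}\label{eq:mix}
 \|s_k-x\|^2\leq(1-\chi_k)d_{k-1}^2+\chi_k\|y_k-x\|^2.
\end{equation}

\begin{lemma}\label{lem:smooth}
Under {\rm(H1)}, for every choice of $w_k$,
\[
 \Delta_k\leq\ip{\nabla g(y_k)}{w_k-\omega_kx}+\frac L{2\pi_k}\|w_k-u_k\|^2-\frac{\mu\omega_k}2\|y_k-x\|^2.
\]
\end{lemma}

\begin{proof}
We have $\pi_ky_k=\pi_{k-1}x_{k-1}+u_k$ and $\pi_k(x_k-y_k)=w_k-u_k$. The descent lemma gives
\[
 \pi_kg(x_k)\leq\pi_kg(y_k)+\ip{\nabla g(y_k)}{w_k-u_k}+\frac L{2\pi_k}\|w_k-u_k\|^2.
\]
Apply convexity at $x_{k-1}$ with weight $\pi_{k-1}$ and strong convexity at $x$ with weight $\omega_k$:
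\[
 \pi_kg(y_k)\leq\pi_{k-1}g(x_{k-1})+\omega_kg(x)+\ip{\nabla g(y_k)}{u_k-\omega_kx}-\frac{\mu\omega_k}2\|y_k-x\|^2.
\]
The claim is the sum of these inequalities.
\end{proof}

For the rest of this section, let $\kappa>0$.

\begin{algorithm}[H]
\caption{Accelerated Weighted Proximal-Gradient Algorithm}\label{alg:det}
\begin{description}
\item[Step 0.] Take $x_0=z_0\in\R^n$. Put $\beta_k=\pi_k/(\kappa L)$ and $\chi_k=\mu/(L\theta_k)$.
\item[Step 1.] For $k=1,\ldots,K$, compute $y_k,s_k,u_k$ from \eqref{eq:coupling}, choose
\[
 w_k\in\Prox_{\beta_kh}\bigl(u_k-\kappa\beta_k\nabla g(y_k)\bigr),
\]
set $z_k=w_k/\omega_k$, and define $x_k$ by \eqref{eq:update}.
\item[Step 2.] Return $x_K$.
\end{description}
\end{algorithm}

For $K=1$, this is one step of \eqref{eq:BLY} with $\beta=1/(\kappa L)$. For $\kappa=1$, the function $h$ is sublinear and $\Gamma=h$; if also $\mu=0$, the algorithm is the method of \cite{AT} in composite form.

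\begin{proposition}[Composite inequality]\label{prop:composite}
Assume {\rm(H)} and $\theta_k\geq\mu/L$. Let $t\in[0,1]$. Put $B_k=\omega_k\Gamma_{\beta_k}(x)$ if $t=0$, and $B_k=t^{\kappa-1}\omega_k^\kappa h(x)$ if $t>0$. Then Algorithm~\ref{alg:det} satisfies
\begin{equation}\label{eq:composite}
 \Delta_k+h(w_k)\leq\frac{B_k}\kappa+\frac{L\omega_k}2\Big[\Big(\theta_k-\frac\mu L\Big)d_{k-1}^2-(1-t)\theta_kd_k^2\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $v_k=(u_k-w_k)/\beta_k-\kappa\nabla g(y_k)$, so that $\nabla g(y_k)=\frac L{\pi_k}(u_k-w_k)-v_k/\kappa$. Substitute this in Lemma~\ref{lem:smooth} and use
\[
 2\ip{u_k-w_k}{w_k-\omega_kx}+\|w_k-u_k\|^2=\omega_k^2\big(\|s_k-x\|^2-d_k^2\big).
\]
Together with \eqref{eq:mix}, this gives
\[
 \Delta_k\leq\frac1\kappa\ip{v_k}{\omega_kx-w_k}+\frac{L\omega_k}2\Big[\Big(\theta_k-\frac\mu L\Big)d_{k-1}^2-\theta_kd_k^2\Big].
\]
Theorem~\ref{thm:comparison} at the reference point $\omega_kx$, with \eqref{eq:power}, bounds the first term by $B_k/\kappa-h(w_k)+t\omega_k^2d_k^2/(2\kappa\beta_k)$. Finally, $\omega_k^2/(\kappa\beta_k)=L\omega_k\theta_k$.
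\end{proof}

\subsection{Convergence Results}

\begin{theorem}[Global acceleration]\label{thm:det}
Assume {\rm(H)} with $\kappa>0$, and let $x\in\R^n$.
\begin{enumerate}
\item[$(a)$] With $\mu=0$ and {\rm(S1)}, Algorithm~\ref{alg:det} satisfies
\[
 f(x_K)\leq g(x)+\frac{2-\kappa}\kappa\,\Gamma_{1/(\kappa L)}(x)+\frac{2L\|x-x_0\|^2}{(K+1)^2},
\]
where $\Gamma_{1/(\kappa L)}\leq\Gamma$.
\item[$(b)$] With $\mu>0$, $Q\geq2$ and {\rm(S2)} for $\theta=1/\sqrt{2Q}$, it satisfies
\[
 f(x_K)\leq g(x)+\frac{(2Q)^{1-\kappa}}{\kappa^2}\,h(x)+\frac L2\Big(1-\frac1{\sqrt{2Q}}\Big)^{K-1}\|x-x_0\|^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sum} and subadditivity, $f(x_K)-g(x)\leq\sum_k(\Delta_k+h(w_k))$.

$(a)$ Sum \eqref{eq:composite} with $t=0$. Since $\omega_k\theta_k=\pi_1$, the distance terms add up to at most $L\pi_1d_0^2/2$. By Lemma~\ref{lem:scaling} and \eqref{eq:riemann},
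\[
 \sum_kB_k\leq\Gamma_{1/(\kappa L)}(x)\int_0^1s^{-\frac{1-\kappa}{2-\kappa}}\,ds=(2-\kappa)\Gamma_{1/(\kappa L)}(x).
\]

$(b)$ Here $\mu/L=2\theta^2\leq\theta$. Sum \eqref{eq:composite} with $t=\theta$. For $k\geq2$,
\[
 \omega_k(\theta-2\theta^2)\leq(1-\theta)^2\omega_k\theta\leq(1-\theta)\omega_{k-1}\theta_{k-1},
\]
so the distance terms again add up to at most $L\pi_1d_0^2/2$. Put $r=(1-\theta)^\kappa$. Since $\kappa\theta\leq1-r\leq\theta^\kappa$, we have
\[
 \sum_k\omega_k^\kappa=r^{K-1}+\theta^\kappa\,\frac{1-r^{K-1}}{1-r}\leq\frac{\theta^\kappa}{1-r}\leq\frac{\theta^{\kappa-1}}\kappa.
\]
Hence $\sum_kB_k\leq\theta^{2(\kappa-1)}h(x)/\kappa=(2Q)^{1-\kappa}h(x)/\kappa$.
\end{proof}

\begin{corollary}[The weighted iteration]\label{cor:plain}
Assume {\rm(H)} with $\kappa>0$. Let $\{x_k\}_k$ be generated by \eqref{eq:BLY} with $\beta=1/(\kappa L)$, and let $x\in\R^n$.
\begin{enumerate}
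\item[$(a)$] $\displaystyle\min_{1\leq j\leq k}f(x_j)\leq g(x)+\frac{\Gamma_\beta(x)}\kappa+\frac{L\|x-x_0\|^2}{2k}$.
\item[$(b)$] If $0<t<\mu/L$, then
\[
 \min_{1\leq j\leq k}f(x_j)\leq g(x)+\frac{t^{\kappa-1}}\kappa h(x)+\frac L2\Big(\frac{1-\mu/L}{1-t}\Big)^k\|x-x_0\|^2.
\]
\item[$(c)$] Every fixed point $u$ of \eqref{eq:BLY} satisfies $f(u)\leq g(x)+\Gamma_\beta(x)/\kappa$. If $\mu>0$, it also satisfies $f(u)\leq g(x)+Q^{1-\kappa}h(x)/\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:composite} with $K=1$ to each step. With $V=g(x)+B_1/\kappa$,
\[
 f(x_j)-V\leq\frac L2\big[(1-\mu/L)\|x_{j-1}-x\|^2-(1-t)\|x_j-x\|^2\big].
\]
Summing with $t=0$ proves $(a)$. For $(b)$, we may assume that $f(x_j)>V$ for all $j\leq k$. Then $\|x_j-x\|^2$ contracts by the factor $(1-\mu/L)/(1-t)$ at each step, and the inequality for $j=k$ gives the claim. For $(c)$, take $x_{j-1}=x_j=u$ and $t\in\{0,\mu/L\}$.
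\end{proof}

Smaller steps are covered by increasing $L$. The constants in part $(c)$ are attained.

\begin{example}
Let $h(x)=|x|^\kappa$ on $\R$ with $0<\kappa<1$. Let $a>0$ minimize $t^{\kappa-1}+\kappa Lt/2$, let $\tau$ be the minimum value, and take $g(x)=\mu x^2/2-\tau x/\kappa$. Then $\mathcal D_\beta=[-\tau,\tau]$, so $u=0$ is a fixed point, with $f(u)=0$. If $\mu=0$, then $g(x)+\Gamma_\beta(x)/\kappa=0$ for all $x\geq0$. If $\mu>0$, then $g(Qa)=-Qa^\kappa/\kappa=-Q^{1-\kappa}h(Qa)/\kappa$.
\end{example}

Quasar-convexity is also necessary for part $(c)$, already at the reference point $x=0$.

\begin{proposition}[Necessity of quasar-convexity]\label{prop:necessary}
Let $h\geq0$ be lsc with $h(0)=0$, and let $0<\kappa\leq1$. Suppose that, for every $\beta>0$ and every linear function $g$, each fixed point $u$ of \eqref{eq:BLY} satisfies $f(u)\leq f(0)$. Then $h$ is $\kappa$-quasar-convex.
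\end{proposition}

\begin{proof}
Let $u\in\Prox_{\beta h}(y)$ and $v=(y-u)/\beta$. Then $u$ is a fixed point for $g=-\ip v\cdot/\kappa$, so $\kappa h(u)\leq\ip vu$. Hence
\[
 \ip vy\geq\kappa h(u)+\beta\|v\|^2\geq\kappa e_\beta(y).
\]
The envelope is touched from above at $y$ by a quadratic function with gradient $v$. Therefore, for every $x$, the locally Lipschitz function $\varphi(t)=e_\beta(tx)$ satisfies $t\varphi'(t)\geq\kappa\varphi(t)$ for almost every $t>0$. It follows that $e_\beta(tx)\leq t^\kappa e_\beta(x)$ for $0<t\leq1$. Letting $\beta\downarrow0$ gives \eqref{eq:power}.
\end{proof}

\begin{remark}[Constraints and convex terms]
A nonnegative function is $\kappa$-convex in the sense of Breckner \cite{Br} if
\[
 h((1-t)u+tx)\leq(1-t)^\kappa h(u)+t^\kappa h(x),\qquad0<t<1.
\]
This class contains every function satisfying (H2) with $\kappa>0$ and every nonnegative convex function, and it is closed under sums. Theorem~\ref{thm:det}$(b)$ holds for its proper lsc members if step $k$ uses $h_k(w)=\omega_k^\kappa h(w/\omega_k)$ in place of $h$. Indeed, $h_k$ satisfies \eqref{eq:segment} and hence \eqref{eq:comp2}, we have $h_k(\omega_kx)=\omega_k^\kappa h(x)$, and induction gives $h(x_K)\leq\sum_kh_k(w_k)$. This covers convex constraints, as well as strongly quasar-convex regularizers such as $\rho\|x\|_p^p+\|x\|^2$, which are not subadditive.
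\end{remark}

\section{The Sharp Threshold}\label{sec:04}

The constants of Section~\ref{sec:03} diverge as $\kappa\downarrow0$, because $\ip vu$ recovers only the fraction $\kappa$ of $h(u)$. We now remove this loss by averaging proximal residuals along a segment. We then show that the resulting levels are optimal. In this section $\kappa=0$ is allowed.

\subsection{A Randomized Proximal Comparison}

Fix $\delta$ such that $1/\delta\geq20$ is an integer. Let $u\in\R^n$, $\beta>0$ and $N\in\{1,2,\ldots\}\cup\{\infty\}$. Let $\eta$ be uniformly distributed on $\{0,\frac1N,\ldots,\frac{N-1}N\}$ if $N$ is finite, and on $[0,1]$ otherwise. For $\xi\in\R^n$, define
\begin{equation}\label{eq:V}
 V_\eta(\xi)=\xi+\frac{\eta u-P_\beta\big(\eta u+(1-\delta)\beta\xi\big)}{(1-\delta)\beta}.
\end{equation}
Also put
\[
 R_N(x)=Nh(x/N)+\frac{\|x-u\|^2}{2\beta N}\quad(N<\infty),\qquad R_\infty(x)=\Gamma_\beta(x).
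\]

\begin{lemma}\label{lem:random}
Assume {\rm(H2)}. Let $W=P_\beta(u+\beta\xi)$ and $C=h(W)+\frac1{2\beta}\|W-u\|^2$. Then:
\begin{enumerate}
\item[$(a)$] $C-\ip\xi{W-u}+\E\ip{V_\eta(\xi)}{x-u}\leq R_N(x)/(1-\delta)$ for every $x\in\R^n$;
\item[$(b)$] $\|V_\eta(\xi)-\xi\|\leq\frac3\delta\sqrt{C/\beta}$ for every $\eta\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_\eta=\eta u+(1-\delta)\beta\xi$, $W_\eta=P_\beta(p_\eta)$ and
\[
 r_\eta=(p_\eta-W_\eta)/\beta=(1-\delta)V_\eta(\xi).
\]

$(a)$ Since $e_\beta(p_0)\leq\|p_0\|^2/(2\beta)$ and $h\geq0$,
\begin{equation}\label{eq:ends}
\begin{aligned}
 e_\beta(p_1)-e_\beta(p_0)&\geq\min_w\Big\{h(w)+\frac{\|w-u\|^2}{2\beta}-(1-\delta)\ip\xi{w-u}\Big\}\\
 &\geq(1-\delta)\min_w\Big\{h(w)+\frac{\|w-u\|^2}{2\beta}-\ip\xi{w-u}\Big\}\\
 &=(1-\delta)\big(C-\ip\xi{W-u}\big).
\end{aligned}
\end{equation}
Let $N$ be finite. Use the point $W_\eta+x/N$ in the minimum defining $e_\beta(p_{\eta+1/N})$. By subadditivity,
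\begin{align*}
 e_\beta(p_{\eta+1/N})&\leq h(W_\eta)+h(x/N)+\frac1{2\beta}\Big\|\beta r_\eta+\frac{u-x}N\Big\|^2\\
 &=e_\beta(p_\eta)+h(x/N)+\frac1N\ip{r_\eta}{u-x}+\frac{\|u-x\|^2}{2\beta N^2}.
\end{align*}
Summing over the $N$ values of $\eta$ and using \eqref{eq:ends} proves $(a)$ for finite $N$.

By monotonicity of the proximity operator, $\eta\mapsto\ip{W_\eta}u$ is nondecreasing, so $\eta\mapsto\ip{r_\eta}u$ is Riemann integrable. Taking $x=0$ and letting $N\to\infty$ gives
\[
 C-\ip\xi{W-u}\leq\int_0^1\ip{V_\eta(\xi)}u\,d\eta.
\]
By Theorem~\ref{thm:comparison}, $r_\eta\in\mathcal D_\beta$, so $\ip{V_\eta(\xi)}x\leq\Gamma_\beta(x)/(1-\delta)$. This proves $(a)$ for $N=\infty$.

$(b)$ Put $d=W_\eta-\eta u$ and $B=\sqrt{2\beta C}$, so that $\|W-u\|\leq B$. The point $W$ minimizes $h(w)+\frac1{2\beta}\|w-u\|^2-\ip\xi w$. Compare it with $W'=W_\eta+(1-\eta)W$. We have $h(W')\leq h(W_\eta)+h(W)$ and $W'-u=d+(1-\eta)(W-u)$. Hence
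\[
 \ip\xi{W_\eta-\eta W}\leq h(W_\eta)+\frac{\|d\|^2}{2\beta}+\frac{B\|d\|}\beta.
\]
The point $W_\eta$ minimizes $h(w)+\frac1{2\beta}\|w-\eta u\|^2-(1-\delta)\ip\xi w$. Comparing it with $\eta W$ gives
\[
 h(W_\eta)+\frac{\|d\|^2}{2\beta}\leq C+(1-\delta)\ip\xi{W_\eta-\eta W}.
\]
Combining the two inequalities and dropping $\delta h(W_\eta)\geq0$, we get
\[
 \delta\|d\|^2\leq B^2+2(1-\delta)B\|d\|,
\]
which forces $\|d\|\leq2B/\delta$. Since $\|V_\eta(\xi)-\xi\|=\|d\|/((1-\delta)\beta)$ and $2\sqrt2/(1-\delta)\leq3$, the claim follows.
\end{proof}

Lemma~\ref{lem:smooth} charges $\|w_k-u_k\|^2$ with the coefficient $L/(2\pi_k)$. This is more than one proximity step with $\beta=1/L$ can pay for. We therefore average $M=\delta^{-2}$ proximal points, each of which corrects the deviations of the previous ones. Given $(u,\xi,\beta,N)$, set $\xi^1=\xi$ and
\begin{equation}\label{eq:batch}
\begin{gathered}
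 W^i=P_\beta(u+\beta\xi^i),\qquad\xi^{i+1}=\xi^i-\frac\delta\beta(W^i-u)\qquad(i=1,\ldots,M),\\
 w=\frac1M\sum_{i=1}^MW^i,\qquad v=\frac1M\sum_{i=1}^MV_\eta(\xi^i).
\end{gathered}
\end{equation}
This takes $2M$ proximity steps, and only $v$ depends on $\eta$. For the analysis, put
\[
 \overline C=\frac1M\sum_{i=1}^M\Big(h(W^i)+\frac{\|W^i-u\|^2}{2\beta}\Big).
\]

\begin{lemma}\label{lem:batch}
Under {\rm(H2)}, for every $x\in\R^n$,
\[
 (1-2\delta)\overline C-\ip\xi{w-u}+\frac{\|w-u\|^2}{2\delta\beta}
 \leq\E\Big[\ip v{u-x}-\frac{\delta^3\beta}{32}\|v-\xi\|^2\Big]+\frac{R_N(x)}{1-\delta}.
\]
\end{lemma}

\begin{proof}
Let $b^i=W^i-u$. Then $\sum_ib^i=M(w-u)$ and $\sum_i\|b^i\|^2\leq2\beta M\overline C$. Therefore
\begin{align*}
 \frac1M\sum_i\ip{\xi-\xi^i}{b^i}&=\frac\delta{\beta M}\sum_{j<i}\ip{b^j}{b^i}
 =\frac\delta{2\beta M}\Big(M^2\|w-u\|^2-\sum_i\|b^i\|^2\Big)\\
 &\geq\frac{\|w-u\|^2}{2\delta\beta}-\delta\overline C.
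\end{align*}
Averaging Lemma~\ref{lem:random}$(a)$ over $\xi^1,\ldots,\xi^M$ now gives
\[
 (1-\delta)\overline C-\ip\xi{w-u}+\frac{\|w-u\|^2}{2\delta\beta}\leq\E\ip v{u-x}+\frac{R_N(x)}{1-\delta}.
\]
By Cauchy--Schwarz, $\|\xi^i-\xi\|\leq\frac\delta\beta\sum_j\|b^j\|\leq\frac{\sqrt2}\delta(\overline C/\beta)^{1/2}$. Lemma~\ref{lem:random}$(b)$ and concavity of the square root then yield $\|v-\xi\|\leq\frac{3+\sqrt2}\delta(\overline C/\beta)^{1/2}$. Thus $\frac{\delta^3\beta}{32}\|v-\xi\|^2\leq\delta\overline C$, which completes the proof.
\end{proof}

\subsection{Acceleration at the Threshold}

\begin{algorithm}[H]
\caption{Randomized Accelerated Proximal-Gradient Algorithm}\label{alg:rand}
\begin{description}
\item[Step 0.] Take $x_0=z_0\in\R^n$. Put $\lambda=1-2\delta$, $\nu=(1-3\delta)\mu$ and
\begin{gather*}
 \sigma_k=\frac{16L\theta_k}{\delta^3},\qquad\chi_k=\frac{\lambda\mu}{\sigma_k+\nu},\\
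 \beta_k=\frac{\min\{1,\pi_k/\delta\}}L,\qquad N_k=\Big\lceil\frac{\omega_k}{(1-\delta)\nu\beta_k}\Big\rceil,
\end{gather*}
with $N_k=\infty$ if $\mu=0$.
\item[Step 1.] For $k=1,\ldots,K$, compute $y_k,s_k,u_k$ from \eqref{eq:coupling} and put $\xi_k=-\lambda\nabla g(y_k)$. Obtain $(w_k,v_k)$ from \eqref{eq:batch} with input $(u_k,\xi_k,\beta_k,N_k)$ and a new independent $\eta$. Set
\[
 z_k=s_k-(v_k-\xi_k)/\sigma_k,
\]
and define $x_k$ by \eqref{eq:update}.
\item[Step 2.] Return $\widehat x=P_{1/L}\big(x_K-\nabla g(x_K)/L\big)$.
\end{description}
\end{algorithm}

The algorithm uses $K+1$ gradients and $2K/\delta^2+1$ proximity steps. It needs no function values and no knowledge of $\kappa$ or $\Gamma$.

\begin{theorem}[Accelerated rates at the sharp level]\label{thm:main}
Assume {\rm(H)}, and let $x\in\R^n$.
\begin{enumerate}
\item[$(a)$] With $\mu=0$ and {\rm(S1)}, Algorithm~\ref{alg:rand} satisfies
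\[
 \E f(\widehat x)\leq g(x)+(1+5\delta)\Gamma(x)+\frac{36L\|x-x_0\|^2}{\delta^3(K+1)^2}.
\]
\item[$(b)$] Let $\kappa>0$, $\mu>0$ and $Q\geq16\delta^{-8}$. With {\rm(S2)} for $\theta=\delta^2/(4\sqrt Q)$, it satisfies
\[
 \E f(\widehat x)\leq g(x)+\Big(1+\frac{15\delta}\kappa\Big)Q^{1-\kappa}h(x)+\frac{9L}{\delta^3}(1-\theta)^{K-1}\|x-x_0\|^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case $(b)$ we have $\theta\sigma_k=\delta\mu$ for $k\geq2$, and $\sigma_1>\delta\mu$. Since $\lambda\mu=\nu+\delta\mu$, it follows that $0\leq\chi_k<1$ in both cases. For fixed $K$, all iterates are bounded random variables. We may assume that the right-hand sides of the claims are finite. Let $W_k^i$ and $\overline C_k$ denote the quantities associated with \eqref{eq:batch} at step $k$.

\smallskip
\noindent\emph{The last step.} We first show that
\begin{equation}\label{eq:round}
 f(\widehat x)\leq g(x_K)+\sum_{k=1}^K\overline C_k.
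\end{equation}
By the descent lemma and the optimality of $\widehat x$, every $Y\in\R^n$ satisfies
\[
 f(\widehat x)\leq g(x_K)+\ip{\nabla g(x_K)}{Y-x_K}+\frac L2\|Y-x_K\|^2+h(Y).
\]
Take $Y=\sum_kW_k^{i_k}$ and average over all $(i_1,\ldots,i_K)\in\{1,\ldots,M\}^K$. By \eqref{eq:sum}, the linear term averages to zero. The average of $\|Y-x_K\|^2$ is
\[
 \sum_k\frac1M\sum_i\|W_k^i-w_k\|^2\leq\sum_k\frac1M\sum_i\|W_k^i-u_k\|^2.
\]
Since $L\leq1/\beta_k$ and $h(Y)\leq\sum_kh(W_k^{i_k})$, inequality \eqref{eq:round} follows.

\smallskip
\noindent\emph{One iteration.} Let $\E_k$ denote expectation over the variable $\eta$ of step $k$. The choice of $\beta_k$ gives $\pi_k/L\leq\beta_k\leq\pi_k/(\delta L)$, and therefore
\[
 \frac{\lambda L}{2\pi_k}\leq\frac1{2\delta\beta_k},\qquad\frac{\delta^3\beta_k}{32}\geq\frac{\omega_k}{2\sigma_k}.
\]
Multiply Lemma~\ref{lem:smooth} by $\lambda$ and add Lemma~\ref{lem:batch} at the reference point $\omega_kx$. This gives
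\begin{align*}
 \lambda(\Delta_k+\overline C_k)\leq{}&\omega_k\,\E_k\Big[\ip{v_k-\xi_k}{s_k-x}-\frac{\|v_k-\xi_k\|^2}{2\sigma_k}\Big]\\
 &+\frac{R_{N_k}(\omega_kx)}{1-\delta}-\frac{\lambda\mu\omega_k}2\|y_k-x\|^2.
\end{align*}
By the definition of $z_k$, the bracket equals $\frac{\sigma_k}2(\|s_k-x\|^2-d_k^2)$. Put $T_k=\omega_k\Gamma_{\beta_k}(x)$ in case $(a)$, and $T_k=N_kh(\omega_kx/N_k)$ in case $(b)$. The choice of $N_k$ ensures that
\[
 \frac{R_{N_k}(\omega_kx)}{1-\delta}\leq\frac{T_k}{1-\delta}+\frac{\nu\omega_k}2\|s_k-x\|^2.
\]
By \eqref{eq:mix}, $(\sigma_k+\nu)\|s_k-x\|^2\leq(\sigma_k-\delta\mu)d_{k-1}^2+\lambda\mu\|y_k-x\|^2$. Hence
\[
 \lambda(\Delta_k+\overline C_k)\leq\frac{T_k}{1-\delta}+\frac{\omega_k}2\big[(\sigma_k-\delta\mu)d_{k-1}^2-\sigma_k\E_kd_k^2\big].
\]
For $k\geq2$ we have $\omega_k(\sigma_k-\delta\mu)\leq\omega_{k-1}\sigma_{k-1}$. In case $(a)$ this is an equality. In case $(b)$ it follows from $\sigma_k-\delta\mu=(1-\theta)\sigma_k$ and (S2). Now take expectations, sum over $k$, and use \eqref{eq:round}, $\omega_1\sigma_1=16L\pi_1/\delta^3$ and $\lambda\geq9/10$:
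\begin{equation}\label{eq:total}
 \E f(\widehat x)\leq g(x)+\frac1{(1-\delta)(1-2\delta)}\sum_{k=1}^KT_k+\frac{9L\pi_1}{\delta^3}\,d_0^2.
\end{equation}

\smallskip
\noindent$(a)$ By Lemma~\ref{lem:scaling} with $\kappa=0$ and by \eqref{eq:riemann},
\[
 \sum_kT_k\leq\Gamma(x)\int_0^1\max\{1,\delta/s\}^{1/2}\,ds=(1+\delta)\Gamma(x).
\]
Since $(1+\delta)/(1-3\delta)\leq1+5\delta$ and $\pi_1\leq4/(K+1)^2$, the claim follows from \eqref{eq:total}.

\smallskip
\noindent$(b)$ The integer $N_k$ is the ceiling of
\[
 n_k=\frac{Q\omega_k\max\{1,\delta/\pi_k\}}{(1-\delta)(1-3\delta)}\geq Q\theta\delta=\frac{\delta^3\sqrt Q}4\geq\frac1\delta,
\]
so $N_k\leq(1+\delta)n_k$. By \eqref{eq:power}, $T_k\leq N_k^{1-\kappa}\omega_k^\kappa h(x)$. Using \eqref{eq:riemann}, we get
\[
 \sum_kT_k\leq\frac{(1+\delta)Q^{1-\kappa}h(x)}{(1-\delta)(1-3\delta)}\int_0^1\max\{1,\delta/s\}^{1-\kappa}\,ds.
\]
The integral equals $1-\delta+\delta/\kappa$. Hence the coefficient of $Q^{1-\kappa}h(x)$ in \eqref{eq:total} is at most
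\[
 \frac{(1+\delta)(1+\delta/\kappa)}{1-7\delta}\leq(1+13\delta)(1+\delta/\kappa)\leq1+\frac{15\delta}\kappa.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:main}
$(i)$ Let $\alpha=(1+15\delta/\kappa)Q^{1-\kappa}$. Running the method with $h/\alpha$ in place of $h$ gives a direct comparison with the global minimum of $f$, namely $\E[g(\widehat x)+h(\widehat x)/\alpha]\leq\min f+\varepsilon$.

$(ii)$ Apply Lemma~\ref{lem:random}$(a)$ with $\beta=1/L$, $N=\infty$, $x=u$ and $\xi=-\nabla g(u)$, and let $\delta\downarrow0$. This shows that one proximal-gradient step from $u$ yields a point $W$ with $f(W)\leq g(u)+\Gamma(u)$. When the proximity operator of $\Gamma$ is available, as in Example~\ref{ex:class}$(a)$--$(b)$, the level in Theorem~\ref{thm:main}$(a)$ can therefore also be reached by minimizing $g+\Gamma$ first. Algorithm~\ref{alg:rand} does not need that operator.
\end{remark}

\subsection{Lower Bounds}

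Given $h_0,\psi_0:\R^d\to[0,+\infty]$, consider their direct sums
\[
 h(x)=\sum_{i=1}^mh_0(x^i),\qquad\psi(x)=\sum_{i=1}^m\psi_0(x^i),\qquad x=(x^1,\ldots,x^m)\in(\R^d)^m.
\]
If $h_0$ satisfies (H2), so does $h$, and its threshold gauge is the direct sum of the gauge of $h_0$. A \emph{method} is a randomized algorithm that knows $h$, $\psi$, $\mu$ and $L$, has unlimited computing power, and accesses $g$ by querying values and gradients at points of its choice.

\begin{definition}
The penalty $\psi_0$ is \emph{unattainable} for $(h_0,\mu,L)$ if there are $c,c'>0$ such that the following holds for infinitely many $m$. For every method making at most $e^{cm}$ queries, there exist $g$ satisfying (H1) and $x^\circ$ with $\|x^\circ\|^2\leq c'm$ such that the output satisfies
\[
 \E f(\widehat x)\geq g(x^\circ)+\psi(x^\circ)+cm,\qquad\psi(x^\circ)<+\infty.
\]
\end{definition}

By contrast, Algorithm~\ref{alg:rand} started at $x_0=0$ reaches the accuracy $cm$ in Theorem~\ref{thm:main} with a number of steps independent of $m$.

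\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $0\leq\mu<L$, and let $q\leq h_0$ be a quadratic function with Hessian $-LI$. Suppose that $a_1,\ldots,a_r\in\R^d$ are not all equal, have mean $\overline a$, and satisfy
\begin{equation}\label{eq:witness}
 \frac1r\sum_{i=1}^r\Big(\psi_0(a_i)+\frac\mu2\|a_i-\overline a\|^2\Big)<q(\overline a).
\end{equation}
Then $\psi_0$ is unattainable for $(h_0,\mu,L)$.
\end{theorem}

\begin{proof}
Let $m=rJ$, and split the $m$ blocks into $J$ groups of size $r$. Form $x^\circ$ by placing an independent uniformly random permutation of $a_1,\ldots,a_r$ in each group. Put
\[
 \overline x=(\overline a,\ldots,\overline a),\qquad S^2=\frac1r\sum_i\|a_i-\overline a\|^2>0,\qquad U=\frac{x^\circ-\overline x}{S\sqrt m}.
\]
Then $\|U\|=1$. The $J$ group components of $U$ are independent, have mean zero, and have norm $J^{-1/2}$. Take $\epsilon\in\,]0,1[$ with $\ell=L/(1+\epsilon)>\mu$, and define
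\begin{gather*}
 g_0(x)=-\frac1{1+\epsilon}\sum_{i=1}^mq(x^i),\\
 g(x)=g_0(x)-\frac{\ell-\mu}2\big(\ip U{x-\overline x}-\epsilon\|x-\overline x\|\big)_+^2.
\end{gather*}
The function $g_0$ does not depend on $U$ and has Hessian $\ell I$. Since $q\leq h_0$ and $h_0\geq0$, we have $g_0+h\geq0$.

\smallskip
\noindent\emph{The function $g$ satisfies {\rm(H1)}.} It is continuously differentiable. Let $\mathcal K$ be the open cone where the positive part is nonzero. Outside $\mathcal K$, the values and gradients of $g$ and $g_0$ agree. For $x\in\mathcal K$, put $e=(x-\overline x)/\|x-\overline x\|$ and $t=\ip Ue\in\,]\epsilon,1]$. Then
\[
 \nabla^2g(x)=\mu I+(\ell-\mu)\big[I-(U-\epsilon e)(U-\epsilon e)^\top+\epsilon(t-\epsilon)(I-ee^\top)\big].
\]
Since $\|U-\epsilon e\|^2=1-2\epsilon t+\epsilon^2\leq1$, the bracket lies between $0$ and $(1+\epsilon)I$. Thus $\mu I\preceq\nabla^2g\preceq LI$ off the boundary of $\mathcal K$. This boundary lies in a quadric, so almost every segment meets it in at most two points. Integration along such segments and continuity give (H1).

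\smallskip
\noindent\emph{The hidden point has a negative value.} Since $\frac1r\sum_iq(a_i)=q(\overline a)-LS^2/2$,
\[
 \frac{g(x^\circ)+\psi(x^\circ)}m=\frac1r\sum_i\psi_0(a_i)-\frac{q(\overline a)}{1+\epsilon}+\frac{\ell-(\ell-\mu)(1-\epsilon)^2}2\,S^2.
\]
By \eqref{eq:witness}, the right-hand side has a negative limit as $\epsilon\downarrow0$. Fix $\epsilon$ so that it equals $-2c_1<0$. This value depends neither on $m$ nor on the permutations. Moreover,
\[
 g(x)\geq g_0(\overline x)+\ip{\nabla g_0(\overline x)}{x-\overline x}+\frac{\epsilon\ell}2\|x-\overline x\|^2\geq-c_2m
\]
for all $x$, with a constant $c_2>0$ independent of $m$.

\smallskip
\noindent\emph{The queries miss $\mathcal K$.} Fix $y\neq0$, with group components $y_1,\ldots,y_J$. Then $\ip Uy$ is a sum of independent centered variables bounded by $\|y_j\|/\sqrt J$. By Hoeffding's inequality, $\ip Uy>\epsilon\|y\|$ has probability at most $e^{-\epsilon^2J/2}$.

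Fix the random seed of a method making at most $T$ queries, and run it on $g_0$. Its queries and its output are then independent of $U$. With probability at least $1-(T+1)e^{-\epsilon^2J/2}$, none of these points lies in $\mathcal K$. On this event the run on $g$ is identical, and $f(\widehat x)=g_0(\widehat x)+h(\widehat x)\geq0$. Averaging over the seed and the permutations,
\[
 \E f(\widehat x)\geq-c_2m(T+1)e^{-\epsilon^2m/(2r)}.
\]
Take $c=\min\{c_1,\epsilon^2/(4r)\}$ and $T\leq e^{cm}$. For large $m$, the right-hand side is at least $-c_1m$. Some fixed choice of the permutations therefore has the required property.
\end{proof}

\begin{corollary}[Sharpness]\label{cor:lower}
Let $0\leq\mu<L$. Let $h_0\geq0$ be lsc with $h_0(0)=0$, and let $\Gamma_0$ be its threshold gauge for $\beta=1/L$.
\begin{enumerate}
\item[$(a)$] If $\psi_0(0)=0$ and $\psi_0(a)+\frac\mu2\|a\|^2<\Gamma_0(a)$ for some $a$, then $\psi_0$ is unattainable. For $\mu=0$, this applies as soon as $\psi_0$ lies below $\Gamma_0$ at one point.
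\item[$(b)$] Let $\mu>0$ and $0<\kappa\leq1$. Suppose that $h_0\not\equiv0$ is finite and subadditive, and that $h_0(tx)=t^\kappa h_0(x)$ for all $t>0$. Then $\alpha h_0$ is unattainable for every $\alpha\in\,]0,Q^{1-\kappa}[$.
\item[$(c)$] For every $\alpha>0$ there is a $1$-quasar-convex function $h_0$ on $\R^2$ for which $\alpha h_0$ is unattainable. It can be chosen strongly quasar-convex in the sense of \cite{BLY}.
\end{enumerate}
\end{corollary}

\begin{proof}
$(a)$ Choose $v\in\mathcal D_{1/L}$ with $\ip va>\psi_0(a)+\frac\mu2\|a\|^2$. Let $q=\ip v\cdot-\frac L2\|\cdot\|^2$, $a_1=a$ and $a_2=\cdots=a_r=0$. After multiplication by $r$, the left-hand side of \eqref{eq:witness} is at most $\psi_0(a)+\frac\mu2\|a\|^2$, and the right-hand side is $\ip va-L\|a\|^2/(2r)$. Hence \eqref{eq:witness} holds for large $r$.

$(b)$ Suppose that part $(a)$ does not apply. Taking $a=tw$ then gives
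\[
 \Gamma_0(w)\leq\alpha t^{\kappa-1}h_0(w)+\frac{t\mu}2\|w\|^2,\qquad\forall\,w\in\R^d,\ \forall\,t>0.
\]
For $t$ slightly below $Q$, there is $s\in\,]0,1[$ with $\alpha t^{\kappa-1}\leq s$ and $t\mu\leq sL$. Therefore $\mathcal D_{1/L}\subset s\mathcal D_{1/L}$. The dead zone is bounded because $h_0$ is finite, so $\mathcal D_{1/L}=\{0\}$. By Theorem~\ref{thm:comparison}, every $y$ is then its own proximal point and satisfies $\kappa h_0(y)\leq0$. This contradicts $h_0\not\equiv0$.

$(c)$ Let $h_0(x)=\rho\|x\|^2$ on the two coordinate axes and $h_0=+\infty$ elsewhere, with $0<\rho<(L-\mu)/(4\alpha)$. This function is $(1,2\rho)$-strongly quasar-convex. The function $q(x)=\frac L2(1-\|x-(1,1)\|^2)$ is nonpositive on the axes. For $a_1=(1,0)$ and $a_2=(0,1)$, condition \eqref{eq:witness} reads $\alpha\rho+\mu/4<L/4$.
\end{proof}

\section{Applications to $\ell_p$-Regularized Least Squares ($0<p<1$)}\label{sec:05}

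\subsection{Global Objective Estimates}

Let $g(x)=\|Ax-b\|^2$ and $h(x)=\rho\|x\|_p^p$, where $A$ is an arbitrary matrix and $\rho>0$. Then (H) holds for $L>2\|A\|^2$, for $0\leq\mu\leq2\lambda_{\min}(A^\top A)$ and for $0\leq\kappa\leq p$. We do not use strong quasar-convexity, so the confinement ball of \cite{BLY} is not needed. Minimizing in Example~\ref{ex:class}$(a)$ gives
\[
 \Gamma_\beta=\tau_\beta\|\cdot\|_1,\qquad\tau_\beta=(2-p)\rho\,a_\beta^{\,p-1},\qquad a_\beta=[2\beta\rho(1-p)]^{1/(2-p)}.
\]
Put $\tau=\tau_{1/L}$ and take $\kappa=p$. Then $\tau_{1/(pL)}/p=p^{-1/(2-p)}\tau$. Corollary~\ref{cor:plain} and Theorems~\ref{thm:det} and~\ref{thm:main} bound the value of $f$, from any starting point, by
\[
 \min_x\big\{\|Ax-b\|^2+c\,\tau\|x\|_1\big\}
\]
plus a vanishing error:
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & $c$ & Error\\
\midrule
Iteration \eqref{eq:BLY}, best iterate & $p^{-1/(2-p)}$ & $O(1/K)$\\
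Algorithm~\ref{alg:det}, last iterate & $(2-p)\,p^{-1/(2-p)}$ & $O(1/K^2)$\\
Algorithm~\ref{alg:rand}, in expectation & $1+5\delta$ & $O(1/K^2)$\\
\bottomrule
\end{tabular}
\end{center}
For $p=1/2$, the first two constants are below $1.59$ and $2.39$. If $A$ has full column rank, parts $(b)$ of the same results compare with multiples of $Q^{1-p}\rho\|x\|_p^p$ at linear rates. Over the class of all losses satisfying (H1), Corollary~\ref{cor:lower}$(b)$ excludes every weight below $Q^{1-p}$ for this penalty.

\subsection{Sparse Recovery from Every Starting Point}

Let $0<\kappa<p$ and $\beta=1/(\kappa L)$. By \cite[Theorem~4.7]{BLY}, every sequence generated by \eqref{eq:BLY} converges, and after the first step its nonzero coordinates have magnitude at least $a_\beta$. Our objective estimate turns this into a recovery statement.

\begin{corollary}\label{cor:recovery}
Let $b=Ax^\circ+\zeta$, where $x^\circ$ has at most $s$ nonzero coordinates, and put
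\[
 s'=\frac{\|\zeta\|^2}{\rho a_\beta^p}+\frac{(2-p)\|x^\circ\|_1}{\kappa a_\beta}.
\]
Suppose that $\|Ad\|\geq c_A\|d\|$ with $c_A>0$ whenever $d$ has at most $s+s'$ nonzero coordinates. Then, for every starting point, the limit $u$ of \eqref{eq:BLY} has at most $s'$ nonzero coordinates and satisfies
\[
 \|u-x^\circ\|\leq\frac{\|\zeta\|}{c_A}+\frac{\tau_\beta\sqrt s}{2\kappa c_A^2}.
\]
\end{corollary}

\begin{proof}
The limit is a fixed point, because the proximity operator has a closed graph. Corollary~\ref{cor:plain}$(c)$ gives
\[
 \rho a_\beta^p\,|\operatorname{supp}u|\leq f(u)\leq\|\zeta\|^2+\tau_\beta\|x^\circ\|_1/\kappa,
\]
which is the bound on the support. Let $v=-\kappa\nabla g(u)$ and $d=u-x^\circ$. Theorem~\ref{thm:comparison}, applied to each coordinate, gives $|v_i|\leq\tau_\beta$ and $v_iu_i\geq0$. Hence
\[
 2\ip{Ad-\zeta}{Ad}=-\frac{\ip vd}\kappa\leq\frac{\tau_\beta}\kappa\sum_{i\in\operatorname{supp}x^\circ}|d_i|\leq\frac{\tau_\beta\sqrt s}{\kappa c_A}\|Ad\|.
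\]
It follows that $c_A\|d\|\leq\|Ad\|\leq\|\zeta\|+\tau_\beta\sqrt s/(2\kappa c_A)$.
\end{proof}

\section{Conclusions}\label{sec:06}

For a subadditive regularizer that is nondecreasing along rays, the proximity operator determines a convex gauge. This gauge is the exact threshold for global guarantees with a smooth convex loss. Every larger multiple is reached at the accelerated rate, while on direct sums every smaller multiple requires exponentially many queries. For a strongly convex loss with a large condition number, quasar-convexity gives the weight $Q^{1-\kappa}$, which is sharp for homogeneous regularizers. These results compare objective values with a heavier penalty. They do not assert convergence to a global minimizer of $f$, which Corollary~\ref{cor:lower} rules out for methods with a subexponential number of queries.

We have not optimized the dependence on $\delta$ in Theorem~\ref{thm:main}, and the accelerated algorithms need the horizon in advance. It remains open whether the sharp level can be reached at the accelerated rate by a deterministic method with one proximity step per gradient. The exact weight for small condition numbers and general nonseparable regularizers is also open.

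\end{document}
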